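\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\FF}{\mathfrak F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The Oracle Complexity of Variational Transport:\\ Acceleration and the Density Ratio of the Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational transport minimizes a functional of a probability distribution by repeatedly solving a dual problem and pushing the distribution along the gradient of the solution. Under Wasserstein smoothness and a Polyak--\L{}ojasiewicz condition with condition number $\kappa$, its exact version needs $O(\kappa\log(1/\epsilon))$ iterations. The variational form also makes the objective convex under mixtures, which suggests that $\sqrt\kappa$ might suffice. We prove that it does not. In every dimension, including dimension one, no randomized algorithm improves the exponent of the linear rate by more than a constant factor, even if it receives the entire exact dual solution at any distribution it chooses. We then show that the obstruction depends on the ratio $\Lambda$ between upper and lower bounds on the density of the minimizers. For $\Lambda\le\kappa^{1/3}$, an accelerated method needs only $O(\sqrt{\kappa\Lambda}\log(1/\epsilon))$ queries, without geodesic convexity. On the circle this is optimal up to a factor $\sqrt{\log\Lambda}$, and for $\Lambda\ge\kappa$ at most a factor $\log\kappa$ can be saved over variational transport.
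\end{abstract}

\section{Introduction}

Distributional optimization asks for a probability measure that minimizes a functional $F$. Yang, Zhang, Chen, and Wang \cite{YZCW} study objectives on the torus that have a variational form
\begin{equation}\label{eq:var}
F(p)=\sup_f\Big\{\int f\,dp-F^*(f)\Big\}.
\end{equation}
Their variational transport algorithm computes a maximizer $f_p$ at the current distribution and moves the mass along $-\nabla f_p$. Suppose that $F$ is $L$-smooth in the Wasserstein geometry and satisfies the Polyak--\L{}ojasiewicz (PL) condition with constant $\mu$. Their analysis then bounds the optimization error after $K$ iterations by $e^{-cK/\kappa}$ times the initial error, where $\kappa=L/\mu$. Every iteration requires the solution of a dual problem. We ask how many such solutions are necessary.

For smooth PL functions on a Euclidean space, the rate of gradient descent is optimal \cite{YFL}. There are two reasons to hope for more here. First, \eqref{eq:var} makes $F$ convex along mixtures $(1-t)p+tq$, and a smooth \emph{convex} PL function on a Euclidean space can be minimized at the rate $e^{-cK/\sqrt\kappa}$. Second, $f_p$ is a whole function, so it carries information about regions where $p$ has no mass. These features defeat the usual ways of lifting a hard Euclidean function $g$. The functional $\int g\,dp$ is revealed by one dual solution. The functional $g(\int x\,dp)$ has a variational form only if $g$ is convex.

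The difficulty is that convexity holds in one geometry while smoothness and the PL condition hold in another. We show that the complexity depends on how far apart these geometries are at the solution. We measure this by the ratio $\Lambda=M/m$, where every minimizer has a density between $m$ and $M$.

\medskip\noindent\textbf{Our Contribution.}
We prove three results.
\begin{enumerate}
\item Without a bound on $\Lambda$, every randomized algorithm that solves $K$ dual problems retains a fraction $e^{-CK/\kappa}/5$ of the initial error on some instance (Theorem \ref{thm:tight}). The rate of variational transport is therefore optimal in every dimension.
\item On the circle, reaching any accuracy $\epsilon\le L/\mathrm{poly}(\kappa)$ requires
\[
\Omega\Big(\min\Big\{\sqrt{\kappa\Lambda/\log\Lambda},\ \kappa/\log\kappa\Big\}\cdot\log(L/\epsilon)\Big)
\]
queries (Theorem \ref{thm:ratio}).
\item In every dimension, $O(\sqrt{\kappa\Lambda}+\kappa^{1/3}\Lambda)$ queries suffice to halve the error (Theorem \ref{thm:upper}).
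\end{enumerate}
On the circle, these bounds determine the complexity up to logarithmic factors for $\Lambda\le\kappa^{1/3}$ and for $\Lambda\ge\kappa$. A polynomial gap remains between these ranges.

\medskip\noindent\textbf{Related Works.}
The closest lower bound is that of Yue, Fang, and Lin \cite{YFL} for deterministic methods on nonconvex PL functions in high dimension; see also \cite{MKT}. Acceleration in the Wasserstein space has been obtained under various forms of convexity along transport paths \cite{CLTW,Tan,Mon,TLG,Ush,Nyl}. Nyl\"of et al.\ \cite{Nyl} also prove lower bounds, by transferring convex Euclidean instances of sufficiently high dimension. Chizat \cite{Chi} analyzes Bregman gradient methods for mixture-convex objectives, and Fatkhullin, He, and Hu \cite{FHH} study convexity hidden by a reparameterization. We know of no earlier lower bound or accelerated rate for the combination of mixture convexity, Wasserstein smoothness, and the PL condition.

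Our constructions use several existing ideas. Smoothed maxima that reveal one piece per query go back to \cite{NY,GN}, and their randomized analysis follows \cite{WS,CDHS}. The geometry that we embed in the circle is the Hellinger geometry of the simplex. Acceleration is known to fail for the related classes of relatively smooth and entropy-smooth convex functions \cite{DTAB,AO}, which carry no PL condition. Our algorithm is a restarted form of Nesterov's method \cite{Nes,AT} in the norm $\dot H^{-1}$, whose dual was used for computing optimal transport in \cite{JL}. The new ingredient in its analysis is Proposition \ref{prop:relay}, which shows that one-sided Wasserstein smoothness is enough.

\medskip\noindent\textbf{Notation.}
Let $\TT^d=\RR^d/\mathbb Z^d$, and let $\cP$ be the set of probability measures on it. Functions and measures on $\TT^d$ are identified with their periodic extensions, and absolutely continuous measures with their densities. We write $\la f,p\ra=\int f\,dp$ and $[n]=\{1,\dots,n\}$. The $L^2$ norms with respect to $p$ and to Lebesgue measure are $\|\cdot\|_p$ and $\|\cdot\|$. We set $\|\nu\|_{-1}=\sup\{\la g,\nu\ra:\|\nabla g\|\le1\}$ and $\Delta(p)=F(p)-\min F$. The letters $c$, $C$, and $\kappa_0$ denote positive universal constants.

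\section{Background}

\subsection{Optimal Transport on the Torus}

We use four standard facts about the quadratic Wasserstein distance $W_2$ between measures of equal mass.
\begin{enumerate}
\item[(T1)] If $\rho$ has a density, the optimal map from $\rho$ to $p$ is $\nabla\Theta$, where $\Theta$ is convex and $\Theta-|\cdot|^2/2$ is periodic. If both measures have densities at most $b$, so does every displacement interpolant \cite{Cor,CMS}.
\item[(T2)] For densities at least $a$, we have $W_2^2(p,q)\le\|p-q\|_{-1}^2/a$. For densities at most $b$, we have $\|p-q\|_{-1}^2\le b\,W_2^2(p,q)$ \cite{Loe,Pey}.
\item[(T3)] If $\rho$ has a positive density, the Kantorovich potential $\chi=|\cdot|^2-2\Theta$ is unique up to a constant. The right derivative of $t\mapsto W_2^2(p,\rho+t(\rho'-\rho))$ at zero is then $\la\chi,\rho'-\rho\ra$ \cite[\S7.2]{San}.
\item[(T4)] On the circle, extend the quantile function of $p\in\cP$ by $Q^p(t+1)=Q^p(t)+1$. Then $W_2^2(p,\rho)=\min_{\alpha\in\RR}\int_0^1|Q^p(t+\alpha)-Q^\rho(t)|^2\,dt$ \cite{DSS}.
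\end{enumerate}

\subsection{Objective Functionals and the Dual Oracle}

\begin{definition}\label{def:class}
Let $0<\mu\le L$. The class $\FF_d(L,\mu)$ consists of the weakly continuous functionals $F\colon\cP\to\RR$, with a Lipschitz function $f_p$ attached to each $p\in\cP$, such that
\begin{equation}
F(q)\ge F(p)+\la f_p,q-p\ra\qquad\text{for all }p,q\in\cP,\tag{V}
\end{equation}
and such that, whenever $p$ has a density,
\begin{align}
F\big(\mathrm{Law}(X+\xi)\big)&\le F(p)+\EE[\nabla f_p(X)\cdot\xi]+\tfrac L2\,\EE|\xi|^2,\tag{S}\\
\mu\,\Delta(p)&\le\|\nabla f_p\|_p^2.\tag{PL}
\end{align}
Here $X\sim p$, and $\xi$ is any square-integrable random vector coupled with $X$. For $0<m\le1\le M$, let $\cC=\{p\in\cP:m\le p\le M\}$. The subclass $\FF_d(L,\mu,m,M)$ consists of the functionals whose minimizers all lie in $\cC$.
\end{definition}

Condition (V) says that \eqref{eq:var} holds with maximizer $f_p$. In \cite{YZCW}, $F^*$ is also strongly convex, and our hard instances have this property. There (S) is required only for optimal displacements $\xi$. Allowing all displacements strengthens our lower bounds, while our accelerated upper bound relies on it. Squared Wasserstein distances and their averages satisfy (V) and (S).

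A \emph{query} is a measure $p\in\cP$, possibly an empirical one, and its answer is $(F(p),f_p)$. An algorithm makes $K$ adaptive queries, with unlimited computation and randomness, and outputs $\hat p\in\cP$. The next proposition collects the basic properties of the class. Part (iii) is the rate of \cite{YZCW} with exact dual solutions, and part (iv) follows the argument of Otto and Villani \cite{OV}.

\begin{proposition}\label{prop:basic}
Let $F\in\FF_d(L,\mu)$, and let $p$ have a density.
\begin{enumerate}
\item[(i)] For $p$-almost every $x$ and all $\xi\in\RR^d$, $f_p(x+\xi)\le f_p(x)+\nabla f_p(x)\cdot\xi+L|\xi|^2/2$.
\item[(ii)] $\|\nabla f_p\|_p^2\le2L\Delta(p)$ and $\Delta(p)\le Ld/8$.
\item[(iii)] The measure $p^+=(\mathrm{id}-\nabla f_p/(2L))_\sharp p$ has a density, and $\Delta(p^+)\le(1-\frac3{8\kappa})\Delta(p)$.
\item[(iv)] Some minimizer $\pi$ satisfies $W_2^2(p,\pi)\le9\Delta(p)/\mu$.
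\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:basic}.
\end{proof}

Part (i) bounds the curvature of $f_p$ from above only. A uniform two-sided bound cannot be added to Definition \ref{def:class}. Indeed, suppose that every $\nabla f_p$ is $H$-Lipschitz, and let $q=(\mathrm{id}+\nabla f_p/H)_\sharp p$. Then (V) and (PL) give $\Delta(q)\ge(1+\frac{\mu}{2H})\Delta(p)$, and taking the supremum over densities $p$ shows that $F$ is constant. The kernel assumptions that control the particle error in \cite{YZCW} imply such a bound, so we do not impose them.

\section{Hard Instances and an Accelerated Algorithm}

\subsection{From Simplices to the Circle}\label{sec:construction}

We embed a product of simplices affinely in the densities on the circle. The embedding preserves convexity, and it turns $W_2$ locally into a Hellinger-type metric.

Let $V=V_1\cup\dots\cup V_n$ be a finite set of \emph{cells}, divided into $n$ levels. Fix $T\ge1$, $\omega>0$, and $\theta\in(0,1/2]$. Put $a_l=e^{-l/T}$, give each $v\in V_l$ the weight $w_v=\omega a_l$, and define
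\[
U=\Big\{u\in[0,1]^V:\sum_{v\in V_l}u_v\le1\text{ for all }l\Big\},\qquad
|h|_u^2=\sum_{v\in V}\frac{w_vh_v^2}{\theta+u_v}.
\]
Let $\eta=(\sum_vw_v^{1/3})^{-3}$, and partition $[0,1)$ into intervals $I_v=[o_v,o_v+\ell_v)$ of length $\ell_v=(\eta w_v)^{1/3}$. For $u\in U$, let $\rho_u$ be the density equal to $\theta+u_v$ on the left half of $I_v$ and to $2-\theta-u_v$ on the right half. Thus $\theta\le\rho_u\le2$, and $I_v$ has mass $\ell_v$ for every $u$.

\begin{condition}\label{cond:slope}
The function $\Phi\colon U\to[0,A]$ is convex and continuous, with minimum zero. There is $\Xi\ge1$ such that, whenever $\Phi(u)>0$, some $h\ne0$ with $u+h\in U$ has directional derivative
\[
\Phi'(u;h)\le-\sqrt{\Phi(u)/\Xi}\cdot|h|_u.
\]
\end{condition}

A natural extension of $\Phi$ to all measures is the Moreau envelope $\min_u\{\eta\Phi(u)+W_2^2(p,\rho_u)\}$. However, a distant query can make the transport term nearly independent of $u$, and the answer then reveals a minimizer of $\Phi$. We therefore switch $\Phi$ off at large distances. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(t)=\min\{1,(2+t/A)_+\}$. Define
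\begin{equation}\label{eq:F}
F(p)=\eta\min_{u\in U}\Gamma\big(\Phi(u),D(p,u)\big),\qquad
\Gamma(a,D)=2D+\psi(a-D),\qquad D(p,u)=\frac{W_2^2(p,\rho_u)}{\eta}.
\end{equation}
Given a minimizer $u$, let $\Theta'$ be the optimal map from $\rho_u$ to $p$, and let $\Theta^*$ be the convex conjugate of $\Theta$. Set
\begin{equation}\label{eq:fp}
\lambda=\psi'\big(\Phi(u)-D(p,u)\big),\qquad\varphi(x)=x^2-2\Theta^*(x),\qquad f_p=(2-\lambda)\varphi,
\end{equation}
where the additive constant is fixed by $\int_0^1\varphi=0$. For $d\ge2$, we apply these formulas to the first marginal of $p$.

\begin{proposition}[Embedding]\label{prop:embed}
Under Condition \ref{cond:slope}, $f_p$ does not depend on the choice of $u$, and $F\in\FF_d(16,1/\Xi)$. The representation \eqref{eq:var} holds with a functional $F^*$ that is strongly convex in $L^2$. Moreover, $\min F=0$ and $F(\rho_0)\le\eta\Phi(0)$. For $d=1$, the minimizers of $F$ are the densities $\rho_u$ with $\Phi(u)=0$.
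\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:embed}.
\end{proof}

We next let $\Phi$ depend on a hidden string $\sigma\in[B]^n$, and write $\sigma_{1:k}=(\sigma_1,\dots,\sigma_k)$. The following condition ensures that each query reveals only one more letter.

\begin{condition}\label{cond:hide}
For each $k\in[n]$ there are a continuous function $\Phi_k\le\Phi$ and a set $S_k\subseteq V$, both determined by $\sigma_{1:k}$. For fixed $\sigma_{1:k-1}$, the $B$ possible sets $S_k$ are disjoint. There are constants $\delta>0$ and $\gamma_k\le A$ with the following property. Let $u\in U$, and let $u'$ be obtained from $u$ by setting the coordinates in $S_k$ to zero. If
\begin{equation}\label{eq:hide}
\sum_{v\in S_k}\frac{w_vu_v^2}{384(\theta+u_v)}\le\big(\Phi_k(u')-\Phi_k(u)\big)_++\delta,
\end{equation}
then $\Phi(u)=\Phi_k(u)\ge\gamma_k$.
\end{condition}

\begin{proposition}[One Letter per Query]\label{prop:hide}
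Suppose that Conditions \ref{cond:slope} and \ref{cond:hide} hold for every $\sigma$, with the same constants, and that
\begin{equation}\label{eq:B}
B=\lceil16n(3A+\omega T)/\delta\rceil.
\end{equation}
Let $\sigma$ be uniform and $K<n$. Then the output of every algorithm with $K$ queries satisfies $F(\hat p)\ge\eta\gamma_{K+1}$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:hide}.
\end{proof}

\subsection{Acceleration Along Mixtures}\label{sec:algo}

Now let $F\in\FF_d(L,\mu,m,M)$, and set
\[
\tau=\frac1{12(\sqrt{\kappa\Lambda}+\kappa^{1/3}\Lambda)},\qquad J=\lceil22/\tau\rceil.
\]
One \emph{epoch} starts from $p_0=z_0\in\cC$ and performs, for $k=0,\dots,J-1$,
\begin{equation}\label{eq:algo}
\begin{aligned}
q_k&=(1-\tau)p_k+\tau z_k,\\
z_{k+1}&=\operatorname*{argmin}_{z\in\cC}\Big\{\tau\la f_{q_k},z\ra+\frac{\mu}{2M}\|z-z_k\|_{-1}^2\Big\},\\
p_{k+1}&=(1-\tau)p_k+\tau z_{k+1}.
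\end{aligned}
\end{equation}
It returns the average $\bar p$ of $p_1,\dots,p_J$, which starts the next epoch. The method updates densities rather than particles. Each step makes one query and solves a quadratic problem with box constraints.

The usual analysis of \eqref{eq:algo} needs a quadratic upper bound on $F$ along mixtures. This does not follow directly from (S), because $f_q$ may have concave kinks. We obtain a substitute by relaying mass through the background density in many short steps along straight lines. On each line the errors caused by the kinks telescope.

\begin{proposition}[Relay Inequality]\label{prop:relay}
Let $F\in\FF_d(L,\mu)$, let $q,z,z'\in\cC$, and let $0<\tau\le1/(2\Lambda)$. With $r=\|z'-z\|_{-1}$,
\[
F\big(q+\tau(z'-z)\big)\le F(q)+\tau\la f_q,z'-z\ra+\frac{4L}{m}\tau^2r^2+12\Lambda\tau^2r\,\|\nabla f_q\|.
\]
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:relay}.
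\end{proof}

\section{Theoretical Results}

\subsection{Lower Bounds}

\begin{theorem}[Optimality of the Linear Rate]\label{thm:tight}
Let $d\ge1$, $K\ge0$, and $\kappa=L/\mu\ge\kappa_0$. There are a density $p_0$ and a finite family in $\FF_d(L,\mu)$, each member having $\Delta(p_0)>0$, with the following property. If $F$ is drawn uniformly from the family, then every randomized algorithm with $K$ queries satisfies
\[
\Delta(\hat p)\ge\tfrac15\,e^{-CK/\kappa}\,\Delta(p_0)
\]
with probability at least $1/2$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:tight}.
\end{proof}

The algorithm may know both $p_0$ and the family. Together with Proposition \ref{prop:basic}(iii), the theorem shows that $\Theta(\kappa\log(1/\epsilon))$ queries are necessary and sufficient to reduce the initial error by a factor $\epsilon\le1/10$. Since the dual solutions are exact, the obstruction persists with any number of particles.

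These instances have very fine cells, a very small initial error, and a very large density ratio. The next theorem applies already at polynomially small accuracy, and it accounts for the density ratio.

\begin{theorem}[Dependence on the Density Ratio]\label{thm:ratio}
Let $\kappa\ge\kappa_0$, $\Lambda\ge4$, and $0<\epsilon\le L\kappa^{-34}$. Suppose that a randomized algorithm with $K$ queries attains $\Delta(\hat p)\le\epsilon$ with probability greater than $1/2$ for every $F\in\FF_1(L,\mu,2/\Lambda,2)$. Then
\[
K\ge c\,\min\Big\{\sqrt{\frac{\kappa\Lambda}{\log\Lambda}},\ \frac{\kappa}{\log\kappa}\Big\}\cdot\log\frac L\epsilon.
\]
For the class $\FF_d(L,\mu)$, the bound $K\ge c(\kappa/\log\kappa)\log(L/\epsilon)$ holds in every dimension.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:ratio}.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}[Acceleration]\label{thm:upper}
For every $d\ge1$ and $F\in\FF_d(L,\mu,m,M)$, one epoch of \eqref{eq:algo} gives $\Delta(\bar p)\le\Delta(p_0)/2$. Started from the uniform density, the method therefore reaches any accuracy $\epsilon\le Ld/8$ in
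\[
O\big((\sqrt{\kappa\Lambda}+\kappa^{1/3}\Lambda)\log(Ld/\epsilon)\big)
\]
queries, with a universal implied constant.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:upper}.
\end{proof}

This improves on the guarantee for variational transport whenever $\Lambda=o(\kappa^{2/3})$. For $\Lambda\le\kappa^{1/3}$ the first term dominates, and Theorem \ref{thm:ratio} matches it on the circle up to a factor $\sqrt{\log\Lambda}$. In particular, for fixed $\Lambda\ge4$ the complexity there is $\Theta(\sqrt\kappa\log(L/\epsilon))$. For $\Lambda\ge\kappa$, Theorem \ref{thm:ratio} matches variational transport itself up to a factor $\log\kappa$.

\section{Conclusion}

A variational form gives no worst-case speedup over Wasserstein gradient descent under smoothness and the PL condition. It does give a speedup when the minimizers have a moderate density ratio, and the factor $\sqrt{\kappa\Lambda}$ describes the best possible one up to a logarithm. We have not determined the complexity for $\kappa^{1/3}<\Lambda<\kappa$, nor whether the logarithmic losses in Theorem \ref{thm:ratio} are necessary. Our lower bound in terms of $\Lambda$ is proved only on the circle.

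\appendix

\section{Proofs of the Main Results}

Both lower bounds use the following directions. For $u\in U$ and $v\in V_l$, let $h^v$ equal $\mathbf 1_v-u$ on level $l$ and zero on the other levels. If $u_v\le1/2$, then $h^v$ increases $u_v$ at rate at least $1/2$, and
\begin{equation}\label{eq:vertex}
|h^v|_u^2\le\omega a_l\Big(\frac1{\theta+u_v}+1\Big)\le\frac{2\omega a_l}{\theta+u_v}.
\end{equation}
Whenever $16\Xi\le\kappa$, multiplying \eqref{eq:F} by $L/16$ gives a member of $\FF_d(L,\mu)$.

\subsection{Proof of Theorem \ref{thm:tight}}\label{pf:tight}

\textbf{Step 1: the instance.}
Set $\omega=10^5$, $T=\kappa/(1536\omega)\ge1$, and $n=K+1+\lceil T\rceil$. Let $A=3\sum_{l=1}^na_l$ and $\delta=a_n/2$, and define $B$ by \eqref{eq:B}. The cells are the vertices of a $B$-ary tree, with $V_l=[B]^l$. Finally, let $\theta=a_n/(2\sum_vw_v)$, which is less than $1/4$.

For $i\le l$, let $y_{i,l}$ be the sum of $u_v$ over those $v\in V_l$ that begin with $\sigma_{1:i}$. Then $x_l=y_{l,l}$ is the coordinate of the hidden vertex $\sigma_{1:l}$. With the convex function $g(x)=(1-\sqrt{2(\theta+x)})_+$, define
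\[
G_i(u)=\sum_{l=1}^{\min\{i,n\}}a_lg(x_l)+\sum_{l=i}^na_l(2-8y_{i,l}),\qquad
\Phi=\max_{i\le n+1}G_i,\qquad\Phi_k=\max_{i\le k}G_i.
\]
The piece $G_i$ rewards every descendant of $\sigma_{1:i}$, so it does not disclose how the hidden path continues. We have $0\le G_{n+1}\le\Phi\le A$, and $\Phi=0$ when every $x_l$ equals one.

\smallskip\noindent\textbf{Step 2: Condition \ref{cond:slope}.}
Suppose that $\Phi(u)>0$, and call $i$ active if $G_i(u)=\Phi(u)$. Since $y_{i,l}\ge y_{i+1,l}$, we have $G_i-G_{i+1}\le a_i(2-8x_i)$. An active index $i\le n$ therefore has $x_i\le1/4$ and $g(x_i)>0$. If $n+1$ is active, then some $g(x_l)$ is positive as well. Hence the least $l$ with $g(x_l)>0$ exists, and no active index is smaller than $l$. Consequently,
\[
\Phi(u)\le3\sum_{j\ge l}a_j\le6Ta_l.
\]
Take $h=h^{\sigma_{1:l}}$, noting that $x_l<1/2$. An active piece depends on level $l$ only through the term $a_lg(x_l)$ and, possibly, the term $-8a_lx_l$. By \eqref{eq:vertex},
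\[
\Phi'(u;h)\le-\frac{a_l}{2\sqrt{2(\theta+x_l)}}\le-\sqrt{\frac{a_l}{16\omega}}\,|h|_u.
\]
So Condition \ref{cond:slope} holds with $\Xi=96\omega T=\kappa/16$.

\smallskip\noindent\textbf{Step 3: Condition \ref{cond:hide}.}
Let $S_k$ be the subtree with root $\sigma_{1:k}$, and put $Z=\sum_{l=k}^na_ly_{k,l}$. Since $g(0)-g(x)\le\sqrt{2x}$ and $a_kx_k\le Z$, setting the coordinates in $S_k$ to zero increases $\Phi_k$ by at most $8Z+\sqrt{2a_kZ}$. Using $u_v^2/(\theta+u_v)\ge u_v-\theta$ and the choices of $\theta$ and $\delta$, we see that \eqref{eq:hide} implies
\[
\frac{\omega Z}{384}\le8Z+\sqrt{2a_kZ}+a_k\le9Z+\tfrac32a_k.
\]
Thus $Z<a_k/100$. For $k<i\le n+1$, it follows that
\[
G_i-G_k\le\sum_{l=k+1}^{\min\{i,n\}}a_l-2\sum_{l=k}^{i-1}a_l+8Z\le-a_k+8Z<0.
\]
Hence $\Phi(u)=\Phi_k(u)\ge2\sum_{l=k}^na_l-8Z$, and Condition \ref{cond:hide} holds with $\gamma_k=\sum_{l=k}^na_l$.

\smallskip\noindent\textbf{Step 4: conclusion.}
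Take $p_0=\rho_0$, extended uniformly in the other coordinates. Since $\Phi(0)>0$, Proposition \ref{prop:embed} gives $0<F(p_0)\le\eta A$. By Proposition \ref{prop:hide} and $n-K\ge T$, with probability at least $1/2$,
\[
\frac{F(\hat p)}{F(p_0)}\ge\frac{\gamma_{K+1}}A\ge\frac{1-e^{-1}}3\,e^{-K/T}\ge\frac15e^{-K/T}.
\]
This ratio is unchanged when $F$ is multiplied by $L/16$.\qed

\subsection{Proof of Theorem \ref{thm:ratio}}\label{pf:ratio}

\textbf{Step 1: the instance.}
Set
\[
\Lambda'=\min\Big\{\Lambda,\frac{\kappa}{10^6\log\kappa}\Big\},\qquad\theta=\frac2{\Lambda'},\qquad
T=\frac1{2000}\sqrt{\frac{\kappa\Lambda'}{\log\Lambda'}},\qquad\omega=10^4T\theta.
\]
For $\kappa_0$ large, we have $\Lambda'\ge4$, $T\theta\ge1$, and $2\le T\le\kappa$. Also, $T$ is at least a constant multiple of the minimum in the theorem. Let $n=K+1$, $A=1$, and $\delta=a_n/(4T)$. Define $B$ by \eqref{eq:B}, and let $V_l=\{l\}\times[B]$. Writing $x_l=u_{(l,\sigma_l)}$, put
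\[
\Phi_k(u)=\max_{l\le k}a_l(1-2x_l)_+,\qquad\Phi=\Phi_n.
\]
This function is convex, takes values in $[0,1]$, and has minimum zero.

\smallskip\noindent\textbf{Step 2: Condition \ref{cond:slope}.}
Suppose that $\Phi(u)>0$, and let $I$ be the set of indices attaining the maximum. For $l\in I$, put $r_l=1-2x_l=\Phi(u)/a_l\in(0,1]$. The direction $h=\sum_{l\in I}r_lh^{(l,\sigma_l)}$ satisfies $u+h\in U$ and $\Phi'(u;h)\le-\Phi(u)$. By \eqref{eq:vertex},
\[
|h|_u^2\le2\omega\Phi(u)\sum_{l\in I}\frac{r_l}{\theta+(1-r_l)/2}.
\]
The summand increases with $r_l$, and the $j$th largest $r_l$ is at most $e^{-(j-1)/T}$. The sum is therefore at most
\[
\frac1\theta+T\int_0^1\frac{dr}{\theta+(1-r)/2}=\frac1\theta+2T\log\Big(1+\frac1{2\theta}\Big)\le3T\log\Lambda'.
\]
So Condition \ref{cond:slope} holds with $\Xi=6\omega T\log\Lambda'=0.03\kappa\le\kappa/16$. For $d=1$, the minimizers have densities in $[\theta,2]\subseteq[2/\Lambda,2]$.

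\smallskip\noindent\textbf{Step 3: Condition \ref{cond:hide}.}
Let $S_k=\{(k,\sigma_k)\}$. Then \eqref{eq:hide} implies
\[
\frac{\omega x_k^2}{384(\theta+x_k)}\le2x_k+\frac1{4T}.
\]
If $x_k\ge1/(4T)$, the right side is at most $3x_k$, while the left side is at least $\omega x_k/(1920T\theta)>5x_k$. Hence $x_k<1/(4T)$, and $\Phi_k(u)\ge a_k(1-\frac1{2T})\ge a_{k+1}$. The remaining pieces of $\Phi$ are at most $a_{k+1}$. So Condition \ref{cond:hide} holds with $\gamma_k=a_{k+1}$.

\smallskip\noindent\textbf{Step 4: conclusion.}
Since $n\le Te^{n/T}$ and $\omega\le10^4T$, we have $B\le CT^4e^{2n/T}$. Therefore
\[
\eta^{-1}\le(3TB\omega^{1/3})^3\le CT^{16}e^{6n/T}.
\]
After multiplying $F$ by $L/16$, Proposition \ref{prop:hide} shows that, with probability at least $1/2$,
\[
\Delta(\hat p)\ge cLT^{-16}e^{-7K/T}\ge L\kappa^{-17}e^{-7K/T}.
\]
The assumed guarantee forces the right side to be at most $\epsilon$. As $\epsilon\le L\kappa^{-34}$, we obtain $K\ge(T/14)\log(L/\epsilon)$. Taking $\Lambda=\kappa$ and using first marginals gives the statement for $\FF_d(L,\mu)$.\qed

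\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

All iterates lie in $\cC$. Fix $k$, and write $f=f_{q_k}$, $r=\|z_{k+1}-z_k\|_{-1}$, and $b=\tau r\sqrt{2L/m}$. Note that $p_{k+1}=q_k+\tau(z_{k+1}-z_k)$.

Since $q_k\ge m$, Proposition \ref{prop:basic}(ii) gives $\tau r\|\nabla f\|\le b\sqrt{\Delta(q_k)}$. By (V), we then have $\Delta(q_k)\le\Delta(p_{k+1})+b\sqrt{\Delta(q_k)}$, so that
\[
\sqrt{\Delta(q_k)}\le b+\sqrt{\Delta(p_{k+1})}.
\]
As $12\tau\Lambda\le1$, the last two terms in Proposition \ref{prop:relay} sum to at most
\[
2b^2+12\tau\Lambda b\big(b+\sqrt{\Delta(p_{k+1})}\big)
\le(3+72\tau\Lambda^2)b^2+\frac\tau2\Delta(p_{k+1})
\le\frac{\mu r^2}{2M}+\frac\tau2\Delta(p_{k+1}).
\]
The last step uses $12\kappa\Lambda\tau^2+288\kappa\Lambda^3\tau^3\le\frac1{12}+\frac16<1$.

By Proposition \ref{prop:basic}(iv) and (T2), some minimizer $\pi\in\cC$ satisfies $\|p_0-\pi\|_{-1}^2\le9M\Delta(p_0)/\mu$. Put $E_k=\frac\mu{2M}\|z_k-\pi\|_{-1}^2$. The optimality of $z_{k+1}$ gives
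\[
\tau\la f,z_{k+1}-z_k\ra+\frac{\mu r^2}{2M}\le\tau\la f,\pi-z_k\ra+E_k-E_{k+1}.
\]
Also, (V) gives $F(q_k)+\tau\la f,\pi-z_k\ra\le(1-\tau)F(p_k)+\tau F(\pi)$. Substituting these bounds in Proposition \ref{prop:relay} yields
\[
(1-\tau/2)\Delta(p_{k+1})\le(1-\tau)\Delta(p_k)+E_k-E_{k+1}.
\]
Summing over $k$, we get $\frac\tau2\sum_{k=1}^J\Delta(p_k)\le\Delta(p_0)+E_0\le\frac{11}2\Delta(p_0)$. By convexity, $\Delta(\bar p)\le11\Delta(p_0)/(\tau J)\le\Delta(p_0)/2$. The query bound follows from $\Delta(p_0)\le Ld/8$.\qed

\section{Proofs of the Auxiliary Results}

\subsection{Proof of Proposition \ref{prop:basic}}\label{pf:basic}

For (i), combine (V) and (S) for the displacement $\xi\mathbf 1_E(X)$, where $\xi$ is a rational vector and $E$ is any Borel set. Continuity of $f_p$ extends the result to all $\xi$.

The first bound in (ii) is (S) with $\xi=-\nabla f_p(X)/L$. The torus has diameter $\sqrt d/2$, so (S) at a density $q$ gives $\Delta(p)\le\Delta(q)+\sqrt{Ld\Delta(q)/2}+Ld/8$. Letting $\Delta(q)\to0$ proves the second bound.

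By (i), $(\nabla f_p(x)-\nabla f_p(x'))\cdot(x-x')\le L|x-x'|^2$ on a periodic set of full $p$-measure. On this set, $\mathrm{id}-\nabla f_p/(2L)$ has a $2$-Lipschitz inverse, so $p^+$ has a density. Condition (S) gives
\[
\Delta(p)-\Delta(p^+)\ge\frac3{8L}\|\nabla f_p\|_p^2,
\]
and (iii) follows from (PL). Since $W_2(p,p^+)\le\|\nabla f_p\|_p/(2L)$, the same inequality and (PL) give
\[
\sqrt{\Delta(p)}-\sqrt{\Delta(p^+)}\ge\tfrac38\sqrt\mu\,W_2(p,p^+).
\]
The iterates of $p\mapsto p^+$ thus form a path of length at most $\frac83\sqrt{\Delta(p)/\mu}$. Its limit is a minimizer, which proves (iv).\qed

\subsection{Proof of Proposition \ref{prop:embed}}\label{pf:embed}

We begin with the geometry of one cell. For $0<s\le3/2$, let $Q_s$ be the quantile function of the density equal to $s$ on $[0,1/2)$ and to $2-s$ on $[1/2,1)$.

\begin{lemma}\label{lem:cell}
For $0<s'\le s\le3/2$,
\[
\frac{(s-s')^2}{192s}\le\|Q_s-Q_{s'}\|^2\le(\sqrt s-\sqrt{s'})^2.
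\]
\end{lemma}
\begin{proof}
We have $Q_s(t)=t/s$ for $t\le s/2$, and $Q_s(t)=1-(1-t)/(2-s)$ otherwise. Hence $\|\partial_sQ_s\|^2=\frac1{24s}+\frac1{24(2-s)}\le\frac1{6s}$, and integration in $s$ gives the upper bound. For $t\le s/4$,
\[
Q_{s'}(t)-Q_s(t)\ge\min\{t/s',1/2\}-t/s\ge t(s-s')/s^2.
\]
Squaring and integrating over $[0,s/4]$ gives the lower bound.
\end{proof}

It suffices to prove the proposition for $d=1$, since the inequalities below pass to first marginals. The function $\Gamma$ is $C^1$, with $\partial_a\Gamma\in[0,1]$ and $\partial_D\Gamma\in[1,2]$. For $a,D\ge0$, it satisfies
\begin{equation}\label{eq:sandwich}
a+D\le\Gamma(a,D)\le a+2D,
\end{equation}
with equality on the left if $D\le A$. This proves the claims about $\min F$, $F(\rho_0)$, and the minimizers. Continuity of $F$ follows from the compactness of $U$.

\smallskip\noindent\textbf{Step 1: the variational form.}
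Fix $p$ and a minimizer $u$, with $\Theta$, $\lambda$, and $\varphi$ as in \eqref{eq:fp}. Put $\chi(y)=y^2-2\Theta(y)$ and $Y=(\Theta^*)'$. Mark the corresponding objects for another measure $q$ with a tilde. For all $x,y\in\RR$,
\[
|x-y|^2-\varphi(x)-\chi(y)=2\int_x^\infty(y-Y(t))_+\,dt+2\int_{-\infty}^x(Y(t)-y)_+\,dt,
\]
because both sides equal $2(\Theta^*(x)+\Theta(y)-xy)$. Substitute $x=\tilde\Theta'(y)$ and integrate against $\rho_{\tilde u}(y)\,dy$ over one period. Up to a null set of pairs $(y,t)$, we have $\tilde\Theta'(y)<t$ exactly when $y<\tilde Y(t)$. By Fubini's theorem and periodicity, the right side becomes
\[
2\int_0^1\int_{Y(t)}^{\tilde Y(t)}(y-Y(t))\,\rho_{\tilde u}(y)\,dy\,dt\ge\theta\|Y-\tilde Y\|^2.
\]
Since $W_2^2(p,\rho_u)=\la\varphi,p\ra+\la\chi,\rho_u\ra$, we obtain a one-dimensional stability estimate in the spirit of \cite{DM}:
\begin{equation}\label{eq:gap}
W_2^2(q,\rho_{\tilde u})-W_2^2(p,\rho_u)\ge\la\varphi,q-p\ra+\la\chi,\rho_{\tilde u}-\rho_u\ra+\theta\|Y-\tilde Y\|^2.
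\end{equation}
The map $u\mapsto\rho_u$ is affine. So the optimality of $u$, the convexity of $\Phi$, and (T3) give
\begin{equation}\label{eq:foc}
\eta\lambda\big(\Phi(\tilde u)-\Phi(u)\big)+(2-\lambda)\la\chi,\rho_{\tilde u}-\rho_u\ra\ge0.
\end{equation}
Since $\psi$ is convex and $\psi'$ is $(1/A)$-Lipschitz,
\[
F(q)-F(p)\ge\eta\lambda\big(\Phi(\tilde u)-\Phi(u)\big)+(2-\lambda)\big(W_2^2(q,\rho_{\tilde u})-W_2^2(p,\rho_u)\big)+\frac{\eta A}2(\lambda-\tilde\lambda)^2.
\]
The Poincar\'e inequality and $\|\tilde\varphi\|\le1$ give $\|f_p-f_q\|\le2\|Y-\tilde Y\|+|\lambda-\tilde\lambda|$. Combining these bounds with \eqref{eq:gap} and \eqref{eq:foc}, we find $c_0>0$, depending only on $\theta$ and $\eta A$, such that
\begin{equation}\label{eq:coco}
F(q)\ge F(p)+\la f_p,q-p\ra+c_0\|f_p-f_q\|^2.
\end{equation}
This proves (V). Taking $q=p$ shows that $f_p$ does not depend on the choice of $u$.

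For Lipschitz $f$, define $F^*(f)=\sup_{q\in\cP}\{\la f,q\ra-F(q)+c_0\|f-f_q\|^2\}$. This functional is finite and $2c_0$-strongly convex. It satisfies $F^*(f)\ge\la f,p\ra-F(p)$, with equality at $f=f_p$ by \eqref{eq:coco}. Hence \eqref{eq:var} holds.

\smallskip\noindent\textbf{Step 2: smoothness.}
Let $p$ have a density, so that $Y$ is the optimal map from $p$ to $\rho_u$. For $X\sim p$, put $R=X-Y(X)$ and
\[
\beta(t)=\eta\,\Gamma\big(\Phi(u),\EE|R+t\xi|^2/\eta\big).
\]
Then $\beta(0)=F(p)$ and $\beta'(0)=2(2-\lambda)\EE[R\xi]=\EE[f_p'(X)\xi]$. Coupling $X+\xi$ with $Y(X)$ shows that $F(\mathrm{Law}(X+\xi))\le\beta(1)$. The derivative $\partial_D^2\Gamma(\Phi(u),D)$ is at most $1/A$, and it vanishes for $D>3A$. Hence $\beta''\le(4+12)\EE|\xi|^2$ almost everywhere, which proves (S) with $L=16$.

\smallskip\noindent\textbf{Step 3: the PL condition.}
Write $D=D(p,u)$. We claim that $\Phi(u)\le\Xi D$. This is clear if $D\ge A$ or $\Phi(u)=0$. Otherwise, $u$ is a local minimizer of $\Phi+D(p,\cdot)$. Let $h$ be given by Condition \ref{cond:slope}. Transporting within each cell and applying Lemma \ref{lem:cell}, we get $W_2(\rho_{u+th},\rho_u)\le t\sqrt\eta\,|h|_u/2+o(t)$. By the triangle inequality,
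\[
0\le\Phi'(u;h)+\sqrt D\,|h|_u\le\big(\sqrt D-\sqrt{\Phi(u)/\Xi}\big)|h|_u,
\]
which proves the claim. Now \eqref{eq:sandwich} gives $F(p)\le3\Xi\eta D$, while $\|f_p'\|_p^2=4(2-\lambda)^2\eta D\ge4\eta D$. Thus (PL) holds with $\mu=1/\Xi$.\qed

\subsection{Proof of Proposition \ref{prop:hide}}\label{pf:hide}

We may again assume that $d=1$.

\smallskip\noindent\textbf{Step 1: a nearby query disturbs few cells.}
For $p\in\cP$, $\alpha\in\RR$, and $t\in[0,1)$, let
\[
X_v^\alpha(t)=\frac{Q^p(o_v+\ell_vt+\alpha)-o_v}{\ell_v},\qquad
D_\alpha(u)=\sum_vw_v\|X_v^\alpha-Q_{\theta+u_v}\|^2.
\]
By (T4), $D(p,u)=\min_\alpha D_\alpha(u)$. The set $E=\{\alpha:\min_uD_\alpha(u)\le3A\}$ is compact. If it is nonempty, let $\alpha_-$ and $\alpha_+$ be its least and greatest elements, and put
\[
e_v(p)=\|X_v^{\alpha_-}-Q_\theta\|^2+\|X_v^{\alpha_+}-Q_\theta\|^2.
\]
Otherwise put $e_v(p)=0$. These numbers do not involve $\sigma$. Since $X_v^\alpha(t)$ is nondecreasing in $\alpha$,
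\begin{equation}\label{eq:ev}
\|X_v^\alpha-Q_\theta\|^2\le e_v(p)\qquad\text{for all }\alpha\in E.
\end{equation}
For every $u\in U$, Lemma \ref{lem:cell} gives $\sum_vw_v\|Q_{\theta+u_v}-Q_\theta\|^2\le\sum_vw_vu_v\le\omega T$. By the triangle inequality,
\begin{equation}\label{eq:budget}
\sum_vw_ve_v(p)\le12A+4\omega T.
\end{equation}
Call $p$ \emph{$k$-clean} if $2\sum_{v\in S_k}w_ve_v(p)\le\delta$.

\smallskip\noindent\textbf{Step 2: a clean query sees only $\Phi_k$.}
Let $p$ be $k$-clean, and let $u$ minimize $\Gamma(\Phi_k(\cdot),D(p,\cdot))$ over $U$. We show that replacing $\Phi_k(u)$ by $\Phi(u)$ changes neither $\Gamma$ nor $\lambda$. If $D(p,u)>3A$, this holds because $\psi$ is constant on $(-\infty,-2A]$.

Otherwise $D(p,u)=D_\alpha(u)$ for some $\alpha\in E$. Let $u'$ be as in Condition \ref{cond:hide}. The inequality $\|a-b\|^2\ge\|a\|^2/2-\|b\|^2$, together with \eqref{eq:ev} and Lemma \ref{lem:cell}, gives
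\[
D(p,u)-D(p,u')\ge D_\alpha(u)-D_\alpha(u')\ge\sum_{v\in S_k}\frac{w_vu_v^2}{384(\theta+u_v)}-\delta.
\]
On the other hand, $u$ is optimal, $\partial_a\Gamma\in[0,1]$, and $\partial_D\Gamma\ge1$. Therefore
\[
D(p,u)-D(p,u')\le\big(\Phi_k(u')-\Phi_k(u)\big)_+.
\]
So \eqref{eq:hide} holds, and $\Phi(u)=\Phi_k(u)\ge\gamma_k$.

Since $\Phi\ge\Phi_k$ everywhere, in both cases $u$ is also a minimizer in \eqref{eq:F}. Hence \eqref{eq:F} and \eqref{eq:fp} give the same answer with $\Phi_k$ as with $\Phi$. By \eqref{eq:sandwich}, we also have $F(p)\ge\eta\gamma_k$ in both cases.

\smallskip\noindent\textbf{Step 3: all queries are clean.}
Fix the random seed of the algorithm, and regard its output as query number $K+1$. Consider the run in which the $k$th query $p_k$ is answered using $\Phi_k$, with a fixed rule for choosing $u$. In this run, $p_k$ depends only on $\sigma_{1:k-1}$. The $B$ candidates for $S_k$ are disjoint, so \eqref{eq:budget} shows that $p_k$ fails to be $k$-clean with probability at most
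\[
\frac{24A+8\omega T}{\delta B}\le\frac1{2n}.
\]
With probability at least $1/2$, every $p_k$ is therefore $k$-clean. On this event, Step 2 shows that the run coincides with the true run and that $F(\hat p)\ge\eta\gamma_{K+1}$. Averaging over the seed completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:relay}}\label{pf:relay}

Write $f=f_q$. The measures $\zeta_0=z+M$ and $\zeta_1=z'+M$ have equal mass and densities in $[M,2M]$. Let $x\mapsto x+\xi(x)$ be the optimal map between them, and put $\zeta_t=(\mathrm{id}+t\xi)_\sharp\zeta_0$. By (T1) and (T2),
\[
\zeta_t\le2M,\qquad\int|\xi|^2\,d\zeta_0\le r^2/M.
\]
Let $N=\lfloor1/(2\tau\Lambda)\rfloor$, so that $1/N\le4\tau\Lambda$, and write $x_i=x+i\xi(x)/N$. Then
\[
\tau\sum_{i=0}^{N-1}\zeta_{i/N}\le2\tau NM\le m\le q.
\]
We may thus move each part $\tau\zeta_{i/N}$ of $q$ by $x_i\mapsto x_{i+1}$ and leave the rest in place. The resulting measure is $q+\tau(\zeta_1-\zeta_0)=q+\tau(z'-z)$. Applying (S) to this coupling gives
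\begin{equation}\label{eq:relay}
F\big(q+\tau(z'-z)\big)\le F(q)+\frac\tau N\int\Big[\sum_{i=0}^{N-1}\nabla f(x_i)\cdot\xi+\frac L2|\xi|^2\Big]d\zeta_0.
\end{equation}
Each $\zeta_{i/N}$ is absolutely continuous with respect to $q$. For almost every $x$, Proposition \ref{prop:basic}(i) therefore applies at $x_i$ with displacement $-\xi/N$, and it gives
\[
\frac1N\nabla f(x_i)\cdot\xi\le f(x_i)-f(x_{i-1})+\frac{L|\xi|^2}{2N^2}.
\]
Sum this over $i=1,\dots,N$ and substitute in \eqref{eq:relay}. Since $\int(f(x_N)-f(x_0))\,d\zeta_0=\la f,z'-z\ra$, the right side of \eqref{eq:relay} is at most
\[
F(q)+\tau\la f,z'-z\ra+\frac\tau N\int\Big[L|\xi|^2+\big(\nabla f(x_0)-\nabla f(x_N)\big)\cdot\xi\Big]d\zeta_0.
\]
By the Cauchy--Schwarz inequality, the integral is at most $Lr^2/M+2\sqrt2\,r\|\nabla f\|$. The bound $\tau/N\le4\tau^2\Lambda$ finishes the proof.\qed

\end{document}
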